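# The Logarithmic Price of Switching in Integrated Cellular and Wi-Fi Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Keeping every network of an integrated cellular and Wi-Fi system busy requires handovers, which cost time and utility. We determine the worst-case capacity loss due to this conflict in the network selection model of Cheung, Hou, Huang, and Southwell, with known trajectories and arbitrary network availabilities. Suppose that every link stays available for at least $D$ slots, and that a visit to a network has an overhead of at most $K$ slots. As $D/K\to\infty$, the worst-case fraction of capacity lost by the socially optimal allocation lies between $(1-o(1))/\ln(D/K)$ and $(\pi/2+o(1))/\ln(D/K)$. A polynomial-time algorithm achieves the upper bound. The lower bound applies to every network selection scheme. It uses identical Wi-Fi networks and uniform penalties, with densely overlapping coverage and a number of users quasi-polynomial in $D/K$. We also show that for large $D/K$, approximating the optimal welfare within $1-a/\ln(D/K)$ is NP-hard for an absolute constant $a>0$.

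## I. Introduction

In a dense Wi-Fi deployment, a user can often reach many access points in addition to the cellular network. To avoid *network congestion*, the operator would like to spread the users over these networks and rearrange them as they move. Frequent rearrangement, however, causes the *ping-pong effect*, in which handovers consume the capacity that they were meant to gain.

Cheung *et al.* in [1] modeled both effects by letting each user choose a network-time route, subject to switching times and switching costs. They identified welfare maximization as NP-hard, showed that the users' interactions form a potential game, and proposed a distributed network selection (DNS) algorithm. We ask how far any such algorithm can be improved: *how much of the capacity that is available without switching penalties can be retained with them?*

One expects slow mobility to make the penalties negligible. If each link lasts $D$ slots and a visit wastes $K$ slots, then a user who keeps a link until it disappears loses only a fraction $K/D$ of its value. We show that this estimate can fail badly for the system as a whole. Every link may be long-lived while every good *combination* of links is short-lived. In the worst case, a loss of at most $\varepsilon$ requires $D/K=e^{\Theta(1/\varepsilon)}$.

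The closest work outside [1] concerns matchings that change over time. Gupta *et al.* in [2] proved strong inapproximability for maintaining perfect matchings with transition costs. Chimani *et al.* in [3] approximated the largest overlap between consecutive perfect matchings. Mertzios *et al.* in [4] studied temporal matchings in which a vertex must rest between two uses. Gupta and Peng in [5] maintained near-maximum matchings by periodic recomputation, and Bhattacharya *et al.* in [6] compared the number of changes made online with the offline optimum. To our knowledge, the capacity loss as a function of the minimum lifetime of a link has not been determined before.

Writing $\lambda=\ln(D/K)$, we obtain the following results for known trajectories and large $D/K$.

- *Achievable capacity*: A polynomial-time centralized algorithm loses at most a fraction $(\pi/2+o(1))/\lambda$ of the capacity, for arbitrary capacities and penalties.
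- *Unavoidable loss*: On some instances with dense overlap, every scheme loses a fraction $(1-o(1))/\lambda$.
- *Unavoidable ping-pong*: Even if switching is free, recovering half of this loss can require a constant number of handovers per user per slot.
- *Tight order of approximation*: The optimal welfare is NP-hard to approximate within $1-a/\lambda$. This sharpens the NP-hardness statement of [1], and matches our algorithm up to the constant.

Our construction borrows three ideas. Matching points by translations along many directions goes back to the Ruzsa–Szemerédi graphs of Fischer *et al.* [7] and Goel *et al.* [8]. Our directions come from the embedding of half intervals with margin about $\pi/(2\ln M)$, due to Forster *et al.* [9]. Adding independent noise to turn a larger mean into stochastic dominance is an idea of Pomatto *et al.* [10]. We prove the special cases that we need.

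Section II sets up the model. Sections III, IV, and V present the algorithm, the lower bound, and the hardness result. Section VI concludes, and the Appendix contains the proofs.

## II. System Model

We use the model of [1] with deterministic mobility patterns, which is the setting of its centralized benchmark.

### A. Networks, Users, and Routes

There are $I$ users, $T$ time slots, and networks $0,1,\dots,N$. Network $0$ is the idle network, network $1$ is cellular, and the others are Wi-Fi networks. The capacities are $\mu[0]=0$ and $\mu[n]>0$ for $n\ge1$. A switch from $n$ to $n'$ takes an integer time $\delta[n,n']\ge0$ and has a cost $c[n,n']\ge0$. Both vanish when $n=n'$. User $i$ can access an arbitrary given set $\mathcal N[i,t]\ni0$ of networks in slot $t$.

**Definition 1 (Route and welfare).** A *route* of user $i$ is a sequence $(n^1,t^1),\dots,(n^Q,t^Q)$ with $t^1=1$, $t^Q\le T$, $n^q\in\mathcal N[i,t^q]$, and
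$$t^{q+1}-t^q=\delta[n^q,n^{q+1}]+1.$$
Its cost is $\sum_q c[n^q,n^{q+1}]$. The *throughput* of a profile of routes is the sum of $\mu[n]$ over the points $(n,t)$ occupied by at least one user. Its *welfare* $W$ is the throughput minus the total cost, and $W^*$ is the maximum welfare.

Since users at the same point share its capacity, $W$ is the sum of the utilities in [1]. We do not need Assumption 1 of [1] on switching through the idle network.

### B. Capacity, Dwell Time, and Overhead

A *link* in slot $t$ is a pair $(i,n)$ with $n\in\mathcal N[i,t]\setminus\{0\}$, and its weight is $\mu[n]$. These links form a bipartite graph $G_t$. Let $\nu(G)$ and $\nu_\mu(G)$ be the largest size and the largest weight of a matching in $G$.

**Definition 2 (Capacity).** The *capacity* of an instance is $C=\sum_t\nu_\mu(G_t)$.

We always have $W^*\le C$, with equality when there are no switching penalties.

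**Definition 3 (Dwell time and overhead).** An instance has *dwell time* $D$ if every maximal run of slots in which a link is available has length at least $D$. Its *overhead* is
$$K=\max_{n\ge1}\Bigl(1+\delta[0,n]+\delta[n,0]+\frac{c[0,n]+c[n,0]}{\mu[n]}\Bigr).$$
Throughout, $\lambda=\ln(D/K)$.

### C. Uniform Instances

Our negative results use the penalty structure of the simulations in [1].

**Definition 4 (Uniform instance).** In a *uniform instance* with parameters $(\delta,c,\mu_1)$:

- Every Wi-Fi network has capacity $1$.
- The cellular network has capacity $\mu_1\ge1$ and is always available to everyone.
- Every switch takes time $\delta$. It costs $c/2$ if it involves the idle network, and $c$ otherwise.

Here $K=1+2\delta+c$. We write $\kappa=\delta+c$, and note that $\kappa\ge1$ implies $K\le3\kappa$.

A *session* is a maximal run of slots that one user spends on one Wi-Fi network. Between two consecutive sessions in a uniform instance, a user spends at least $\delta$ slots off Wi-Fi and pays at least $c$.

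## III. Centralized Block Allocation

Our algorithm holds a matching fixed for a block of slots. The following lemma accounts for the penalties.

**Lemma 1.** Suppose that the links of a matching of weight $w$ are available throughout a block of $\ell>K$ slots, and that its users are idle in the first slot. Then they can earn welfare at least $(\ell-K)w$, and be idle again in the slot after the block if there is one.

Indeed, the user matched to network $n$ occupies it for $\ell-1-\delta[0,n]-\delta[n,0]$ slots and pays at most $c[0,n]+c[n,0]$.

For an integer $h\ge1$, let the *core* $G_t^h$ consist of the links available in all of the slots $t-h,\dots,t+h$. It is empty unless $h<t\le T-h$.

**Algorithm 1 (Block allocation).**

1. Consider every $h\le T$ with $2h+1>K$, and every residue $j$ modulo $2h+1$.
2. For each $t\equiv j$, serve a maximum weight matching of $G_t^h$ in the block $[t-h,t+h]$ by Lemma 1. Users are otherwise idle.
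3. Return the best profile found.

The difficulty is that the core may miss *every* link of the best matching in $G_t$, since each link may have just appeared or be about to disappear. We therefore spread the use of a young link into the future, and that of an old link into the past. This can overload a user or a network. With weights roughly proportional to $1/u$ at distance $u$, the overload is controlled by a discrete Hilbert transform.

**Lemma 2.** As $R\to\infty$, there are probability distributions $k$ on $\{1,\dots,R\}$ such that, for all disjoint finite sets $A,B\subset\mathbb Z$,
$$\sum_{t\in\mathbb Z}\Bigl(\sum_u k(u)\bigl(\mathbf 1_A(t-u)+\mathbf 1_B(t+u)\bigr)-1\Bigr)^+\le\frac{\pi/4+o(1)}{\ln R}\,(|A|+|B|).$$

**Lemma 3.** In every instance with dwell time $D$, as $R=\lfloor D/(2h)\rfloor-1\to\infty$,
$$\sum_t\nu_\mu(G_t^h)\ge\Bigl(1-\frac{\pi/2+o(1)}{\ln R}\Bigr)C.$$

In both lemmas, the $o(1)$ term depends only on $R$. They give our first result.

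**Theorem 1.** Algorithm 1 runs in polynomial time. On every instance with dwell time $D$ and overhead $K$, its welfare is at least
$$\Bigl(1-\frac{\pi/2+o(1)}{\ln(D/K)}\Bigr)C,$$
where the $o(1)$ term depends only on $D/K$ and vanishes as $D/K\to\infty$.

Appendix A proves Lemma 2, and Appendix B proves Lemma 3 and Theorem 1.

## IV. Unavoidable Capacity Loss

### A. Construction

We build a sequence of perfect matchings in which every link is at the very beginning or the very end of its life. All other available links are covered by a small fractional vertex cover.

**Lemma 4.** For every $\eta\in(0,1)$ there is a constant $\Gamma$ such that the following holds for all large $M$. Let $L=\ln M$ and $I\ge\exp(L^{3.5})$. There are perfect matchings $P_1,\dots,P_M$ between $I$ users and $I$ networks, with each pair of each $P_t$ labeled *forward* or *backward*. There are also weights $y_v(s)\in[0,1]$, for all $2I$ vertices $v$ and all $1\le s\le M$, such that:

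- (a) $\sum_v y_v(s)\le I\bigl(1-(1-\eta)/L\bigr)$ for every $s$.
- (b) $y_i(s)+y_n(s)\ge1$ if $(i,n)\in P_t$ is forward and $s>t$, or backward and $s<t$.
- (c) $y_i(t)+y_n(t)\ge1-\Gamma/L$ for every $(i,n)\in P_t$.

The proof appears in Appendix C.

**Definition 5 (Pool).** Divide $T=M\tau$ slots into $M$ *epochs* of $\tau$ slots, and declare some of the epochs $d+1,\dots,M-d$ *active*. A *pool* consists of the users and Wi-Fi networks of Lemma 4, with the following links. For each active epoch $t$, the forward pairs of $P_t$ are available in epochs $t,\dots,M$, and its backward pairs are available in epochs $1,\dots,t$.

A pool has dwell time $d\tau$, and it has a perfect matching in every active epoch. In an inactive epoch, its matchings have size at most $I(1-(1-\eta)/L)$, by (a) and (b).

### B. Capacity Loss and the Ping-Pong Effect

By (c), a link contributes only $O(1/L)$ beyond the cover, and it does so in at most two epochs. Beating the cover therefore takes many sessions.

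**Theorem 2.** Fix $\eta\in(0,1)$ and $\mu_1\ge1$. Let $\delta+c\ge1$, and let $D/K$ be large enough in terms of $\eta$ and $\mu_1$. For every $I\ge\exp(\lambda^4)$, there is a uniform instance with parameters $(\delta,c,\mu_1)$, $I$ users, $I$ Wi-Fi networks, and dwell time $D$, in which
$$W^*\le\Bigl(1-\frac{1-\eta}{\ln(D/K)}\Bigr)C.$$

Either penalty suffices alone. The bound covers DNS and any other scheme, whatever its information or computing power. It also covers the Bayesian model of [1], which includes deterministic mobility as a special case.

**Corollary 1.** Fix $\mu_1\ge1$ and let $\delta=c=0$. For large $D$ and $I\ge\exp(\ln^4D)$, there is a uniform instance with $I$ users and dwell time $D$ in which every profile with throughput at least $(1-1/(2\ln D))C$ has $\Omega(IT)$ sessions. The implied constant is absolute.

Thus the average session lasts $O(1)$ slots, although every link lasts at least $D$ slots. Appendix D proves both statements.

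### C. The Role of Overlapping Coverage

The logarithmic loss is a phenomenon of dense deployments.

**Proposition 1.** Consider a uniform instance with dwell time $D$ in which each user and each Wi-Fi network has at most $\Delta\ge1$ Wi-Fi links per slot. Algorithm 1 has welfare at least $\bigl(1-O(\sqrt{\Delta K/D})\bigr)C$.

The proof is in Appendix E. A loss of order $1/\lambda$ therefore requires $\Delta=\Omega(D/(K\lambda^2))$. The instance of Theorem 2 has $\Delta\le M=O(D\lambda^2/K)$, so its overlap is the smallest possible up to logarithmic factors.

## V. Hardness of Approximation

Since $W^*\le C$, Algorithm 1 approximates the social optimum within $1-O(1/\lambda)$. Theorem 2 alone does not exclude a better approximation of $W^*$. However, a pool has spare users in its inactive epochs and none in its active epochs. We can use this to switch constraints on and off quickly, using only long-lived links.

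**Theorem 3.** There are absolute constants $a,\lambda_0>0$ with the following property. Fix rational parameters $(\delta,c,\mu_1)$ with $\delta+c\ge1$, and fix $D$ with $\ln(D/K)\ge\lambda_0$. On uniform instances with these parameters and dwell time $D$, it is NP-hard to approximate $W^*$ within a factor $1-a/\ln(D/K)$.

The reduction, given in Appendix F, is independent of the hardness argument in [1].

## VI. Conclusions and Future Work

For known trajectories and arbitrary availabilities, switching penalties cost a fraction $\Theta(1/\log(D/K))$ of the capacity in the worst case. Unless P = NP, the best polynomial-time approximation of the social optimum has a relative error of the same order.

We have located the leading constant of the capacity loss between $1$ and $\pi/2$, but have not determined it. Our examples also use the full freedom of the availability model in [1]. It would be useful to know the loss when the number of users is polynomial in $D/K$, when the coverage regions are disks in the plane, or when the operator cannot foresee the end of a link.

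## Appendix

### A. Proof of Lemma 2

Let $L=\ln R$. For a finitely supported function $f$ on $\mathbb Z$, write $\hat f(\omega)=\sum_u f(u)e^{-\mathrm iu\omega}$ for $|\omega|\le\pi$. Parseval's identity gives $\|f*x\|_2\le\|\hat f\|_\infty\|x\|_2$.

*Step 1: The distribution.* Let $H_m$ be the $m$-th harmonic number. For $m\ge2$, define a probability distribution by
$$f_m(u)=\frac{1/u-1/m}{H_m-1},\qquad 1\le u\le m.$$
The sum $\sum_{u\le m}(1-u/m)\sin(u\omega)/u$ is a Fejér mean of the function $(\pi-\omega)/2$ on $(0,2\pi)$. The Fejér kernel is nonnegative with mean one, so
$$\Bigl|\sum_u f_m(u)\sin u\omega\Bigr|\le\frac{\pi}{2(H_m-1)}.\tag{1}$$

Set
$$\beta=L^{-2/3},\quad m_2=\lceil\exp(L^{2/3})\rceil,\quad q=\lfloor R/(3m_2)\rfloor,\quad m_1=\lfloor q/L^2\rfloor.$$
Then $\ln m_1=(1-o(1))L$. Let $k_2$ be the law of $2qU+V$, where $U\sim f_{m_2}$ and $V$ is independent and uniform on $\{-q,\dots,q\}$. Define
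$$k=(1-\beta)f_{m_1}+\beta k_2,$$
which is supported on $\{1,\dots,R\}$.

Let $k_\pm(u)=(k(u)\pm k(-u))/2$ and $p(u)=(k_2(u)+k_2(-u))/2$. Both $k_+$ and $p$ are probability distributions, and $k_+\ge\beta p$. Also, $|\hat k_-(\omega)|=|\sum_u k(u)\sin u\omega|$.

By the symmetry of $V$ and (1),
$$\beta\Bigl|\sum_u k_2(u)\sin u\omega\Bigr|=\beta\,|\mathbb E\sin(2q\omega U)|\,|\mathbb E\cos\omega V|=O(L^{-4/3}).$$
Applying (1) to $f_{m_1}$ as well gives
$$\alpha:=\|\hat k_-\|_\infty\le(\pi/2+o(1))/L.\tag{2}$$
Next, $|\hat p(\omega)|\le|\mathbb E\cos\omega V|\le\pi/(2q|\omega|)$, while $|\sum_u f_{m_1}(u)\sin u\omega|\le m_1|\omega|$. Hence
$$\|\hat k_-\hat p\|_\infty\le\frac{\pi m_1}{2q}+O(L^{-4/3})=O(L^{-4/3}).\tag{3}$$

*Step 2: The overload.* Put
$$E=A\cup B,\qquad w=k_-*(\mathbf 1_A-\mathbf 1_B),\qquad g=p*\mathbf 1_E.$$
The inner sum in the lemma is $z=k_+*\mathbf 1_E+w$. Let $S=\{t:z(t)>1\}$. Since $z\ge0$ and $\sum_t z(t)=|E|$, we have $|S|\le|E|$. Since $z-1\le w$, it suffices to bound $\langle w,\mathbf 1_S\rangle$. We have $\|w\|_2\le\alpha\sqrt{|E|}$ and $\|g\|_2^2\le|E|$.

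On $S$,
$$w>1-k_+*\mathbf 1_E=k_+*\mathbf 1_{\mathbb Z\setminus E}\ge\beta(1-g).$$
By the Cauchy–Schwarz inequality, $\sum_{t\in S}(1-g(t))\le\alpha|E|/\beta=o(1)|E|$. Consequently,
$$\|\mathbf 1_S-g/2\|_2^2=\sum_{t\in S}(1-g(t))+\tfrac14\|g\|_2^2\le(\tfrac14+o(1))|E|.$$
By (3), $|\langle w,g\rangle|=O(L^{-4/3})|E|$. Using (2), we conclude that
$$\langle w,\mathbf 1_S\rangle=\langle w,\mathbf 1_S-g/2\rangle+\tfrac12\langle w,g\rangle\le\frac{\pi/4+o(1)}{L}|E|.\qquad\blacksquare$$

### B. Proofs of Lemma 3 and Theorem 1

First suppose that all links have weight one. Choose a maximum matching $Q_s$ of each $G_s$. Every link of $Q_s$ is available throughout $[s,s+\lfloor D/2\rfloor]$ or throughout $[s-\lfloor D/2\rfloor,s]$. Call it forward in the first case, and backward otherwise.

For each $u=1,\dots,R$, place mass $k(u)$ on this link in slot $s+uh$ if it is forward, and in slot $s-uh$ if it is backward. Since $(R+1)h\le\lfloor D/2\rfloor$, all mass in slot $t$ lies on $G_t^h$. The total mass is $C$.

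Fix a vertex $v$. Let $A$ and $B$ be the sets of slots $s$ in which $Q_s$ matches $v$ by a forward and a backward link, respectively. Apply Lemma 2 within each residue class modulo $h$. The mass at $v$ in excess of one, summed over all slots, is at most $(\pi/4+o(1))(|A|+|B|)/\ln R$.

The quantities $|A|+|B|$ sum to $2C$ over all vertices. Deleting mass at most $(\pi/2+o(1))C/\ln R$ therefore leaves a fractional matching of $G_t^h$ in every slot. The bipartite matching polytope is integral [11], which proves the unweighted case.

For general capacities, the sets of networks that can be matched simultaneously form a transversal matroid. The optimality of the greedy algorithm [11] gives
$$\nu_\mu(G)=\int_0^\infty\nu\bigl(G[\mu>\theta]\bigr)\,d\theta,$$
where $G[\mu>\theta]$ keeps only the networks of capacity above $\theta$. Applying the unweighted case for each $\theta$ and integrating proves Lemma 3.

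For Theorem 1, take $h=\lceil K\lambda^2\rceil$, so that $\ln R=(1-o(1))\lambda$. By Lemma 1, the average welfare over the $2h+1$ residues is at least
$$\Bigl(1-\frac K{2h+1}\Bigr)\sum_t\nu_\mu(G_t^h).\tag{4}$$
Since $K/(2h+1)\le\lambda^{-2}$, Lemma 3 gives the stated bound. The algorithm solves $O(T^2)$ weighted matching problems. $\blacksquare$

### C. Proof of Lemma 4

Choose constants $0<\rho<2\sqrt{2/\pi}$ and $\sigma>0$ such that
$$\frac{\pi\rho}{2\sqrt{2\pi(1+\sigma^2)}}>1-\eta.\tag{5}$$
This is possible because the left side equals $1$ at $\rho=2\sqrt{2/\pi}$ and $\sigma=0$. Implied constants in this proof may depend on $\eta$.

*Step 1: Directions.* We claim that there are unit vectors $a_1,\dots,a_M,b_1,\dots,b_M\in\mathbb R^m$, with $m=O(L^{3.2})$, such that
$$\langle a_t,b_t\rangle=0,\qquad\operatorname{sgn}(s-t)\langle a_s,b_t\rangle\ge\gamma\quad(s\ne t),\tag{6}$$
where $\gamma=(\pi/2+o(1))/L$. On $(0,\pi)$, let
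$$\psi(\omega)=\sum_{u=1}^{M-1}\sin u\omega+\tfrac12\sin M\omega=\frac{1-\cos M\omega}{2\tan(\omega/2)}\ge0.$$
Termwise integration gives $\Lambda:=\int_0^\pi\psi=L+O(1)$. The $\mathbb R^2$-valued functions $a_s=(\sin s\omega,\cos s\omega)$ and $b_t=(\cos t\omega,-\sin t\omega)$ have unit norm under the probability density $\psi/\Lambda$, and
$$\langle a_s,b_t\rangle=\frac1\Lambda\int_0^\pi\psi(\omega)\sin((s-t)\omega)\,d\omega=\frac{\pi}{2\Lambda}\operatorname{sgn}(s-t).$$

By the Johnson–Lindenstrauss lemma [12], any $2M$ unit vectors can be mapped to dimension $O(\xi^{-2}\ln M)$ while changing all inner products and squared norms by at most $\xi$. Apply it with $\xi=L^{-1.1}$. Then remove from each $b_t$ its component along $a_t$, and normalize all vectors. Inner products change by $O(\xi)=o(1/L)$ in total, which proves (6).

*Step 2: A scalar coupling.* Let $A$ be the absolute value of a standard normal variable. Let $Y$ be independent of $A$, with distribution function $F(u)=1/(1+e^{-u/J})$ for a constant $J\ge2$. Put $\bar A=\min(A,J)$.

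Since $|F''|\le F'/J$, we have $F'(u+x)\le eF'(u)$ for $|x|\le J$. Taylor's theorem then gives
$$|F(u+x)-F(u)-xF'(u)|\le2x^2F'(u)/J\qquad(|x|\le J).$$
Using $\mathbb E\bar A^2\le1$, we obtain, uniformly in $u$,
$$\mathbb EF(u+\bar A-\rho)-\mathbb EF(u-\bar A)\ge F'(u)\bigl(2\mathbb E\bar A-\rho-O(1/J)\bigr).$$
As $J\to\infty$, we have $2\mathbb E\bar A\to2\sqrt{2/\pi}>\rho$. Fix $J$ so that the right side is nonnegative.

Then $Y+\bar A$ stochastically dominates $Y+\rho-\bar A$. Couple these two variables by their quantiles, and draw the underlying pairs from their conditional laws. This gives pairs $(A,Y)$ and $(A',Y')$, each with the original product law, such that almost surely
$$Y-Y'\ge\rho-\min(A,J)-\min(A',J).\tag{7}$$

*Step 3: A coupling for each epoch.* Let $\mathsf P$ be the law of $(X,Y)\in\mathbb R^{m+1}$, where $X$ is a standard Gaussian vector independent of $Y$. Define
$$\phi_s(X,Y)=\langle X,a_s\rangle+\gamma Y.$$

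Fix $t$. Let $X_\perp$ be a standard Gaussian vector in the hyperplane orthogonal to $b_t$, and let $\zeta$ be a uniform sign. Take them independent of each other and of the pairs in Step 2. Both
$$Z=(X_\perp+\zeta Ab_t,\;Y)\quad\text{and}\quad Z'=(X_\perp-\zeta A'b_t,\;Y')$$
have law $\mathsf P$. Moreover,
$$\phi_s(Z)-\phi_s(Z')=\zeta(A+A')\langle a_s,b_t\rangle+\gamma(Y-Y').$$
By (6) and (7), almost surely,
$$\phi_s(Z)-\gamma\rho\ge\begin{cases}\phi_s(Z')&\text{if }\zeta(s-t)>0,\\ \phi_s(Z')-2J\gamma&\text{if }s=t.\end{cases}\tag{8}$$

*Step 4: The matchings.* The complement of the cube $[-L,L]^{m+1}$ has probability at most $2me^{-L^2/2}+2e^{-L/J}\le L^{-2}$. Divide the cube into $\exp(O(m\ln L))\le I/L^2$ subcubes of diameter at most $L^{-2}$.

Since $\mathsf P$ has no atoms, we can cut from each subcube as many disjoint sets of probability exactly $1/I$ as fit. Call these the *good cells*. The remaining probability is at most $2/L^2$, and we divide it into further cells of probability $1/I$. Create one user and one network for each of the $I$ cells.

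For each $t$, the matrix with entries $I\Pr(Z\in i,\ Z'\in n)$ is doubly stochastic. By Birkhoff's theorem, its support contains a perfect matching $P_t$. For each $(i,n)\in P_t$, select an outcome satisfying (8) with $Z\in i$ and $Z'\in n$. Label the pair forward if $\zeta=1$ in that outcome, and backward otherwise.

*Step 5: The weights.* Let $\Phi$ be the standard normal distribution function, and let $f(x)=\Phi(x/\sigma)$. Set
$$y_i(s)=\sup_{z\in i}f(\phi_s(z)-\gamma\rho),\qquad y_n(s)=\sup_{z\in n}\bigl(1-f(\phi_s(z))\bigr).$$
The function $f$ is increasing and Lipschitz, so (8) gives (b) and (c).

On a good cell, each supremum exceeds the corresponding cell average by $O(L^{-2})$. There are at most $2I/L^2$ other cells. Thus
$$\frac1I\sum_v y_v(s)\le1+\mathbb Ef(\phi_s-\gamma\rho)-\mathbb Ef(\phi_s)+O(L^{-2}).$$
The variable $\langle X,a_s\rangle$ is standard normal, and $Y$ has mean zero and finite variance. Hence, for $\theta\in\{0,\gamma\rho\}$,
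$$\mathbb Ef(\phi_s-\theta)=\mathbb E\,\Phi\Bigl(\frac{\gamma Y-\theta}{\sqrt{1+\sigma^2}}\Bigr)=\frac12-\frac{\theta}{\sqrt{2\pi(1+\sigma^2)}}+O(\gamma^2).$$
Substituting $\gamma=(\pi/2+o(1))/L$ and using (5) proves (a) for large $M$. $\blacksquare$

### D. Proofs of Theorem 2 and Corollary 1

Set $\tau=\lceil K\rceil$, $d=\lceil D/\tau\rceil$, and $M=d\lceil\lambda^2\rceil$. Then $L=\ln M=(1+o(1))\lambda$, so $I\ge\exp(L^{3.5})$. Take a pool from Lemma 4 with parameter $\eta/2$, make all epochs $d+1,\dots,M-d$ active, and add the cellular network. This instance has dwell time $D$, and
$$C\ge IT(1-2d/M)\ge IT(1-2\lambda^{-2}).\tag{9}$$

Consider any profile, with Wi-Fi throughput $B$ and $S$ sessions. In each slot, choose one user on each occupied Wi-Fi network. This gives a matching whose size is the Wi-Fi throughput of that slot.

By (b), an available link $(i,n)$ can have $y_i(s)+y_n(s)<1$ in only two epochs $s$. These are the first active epoch in which it is a forward pair, and the last in which it is a backward pair. By (c), the shortfall there is at most $\Gamma/L$. A session spends at most $2\tau$ slots in these epochs. Summing over all slots and using (a), we get
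$$B\le IT\Bigl(1-\frac{1-\eta/2}{L}\Bigr)+\frac{2\Gamma\tau S}{L}.\tag{10}$$

On the other hand, there are at least $S-I$ gaps between consecutive sessions of the same user. Each takes at least $\delta$ slots and costs at least $c$. Therefore
$$W\le\mu_1T+IT-\kappa(S-I).\tag{11}$$

If $\kappa(S-I)\ge IT/L$, then (11) gives $W\le\mu_1T+IT(1-1/L)$. Otherwise, since $\tau\le2K\le6\kappa$,
$$\tau S\le IT/M+6IT/L,$$
so the last term of (10) is $O(IT/L^2)$. As $W\le\mu_1T+B$ and $\mu_1=o(I/L)$, in both cases
$$W\le IT\Bigl(1-\frac{1-\eta/2-o(1)}{\lambda}\Bigr).$$
Together with (9), this proves Theorem 2.

For Corollary 1, use the same construction with $K=\tau=1$ and $\eta=1/2$. Inequalities (9) and (10) did not use the penalties. The assumed throughput gives $B\ge IT(1-(1/2+o(1))/L)$, and (10) then yields $S\ge(1-o(1))IT/(8\Gamma)$. $\blacksquare$

### E. Proof of Proposition 1

By König's edge coloring theorem, the Wi-Fi links of a slot split into $\Delta$ matchings. Summed over all slots, there are therefore at most $\Delta C$ Wi-Fi links. A run of availability has at least $D$ slots, of which at most $2h$ lie outside the core. Thus passing to the cores removes Wi-Fi weight at most $2h\Delta C/D$.

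The cellular links leave the core only in the first and last $h$ slots. This costs at most $2h\mu_1\le2hC/D$, since $C\ge\mu_1T\ge\mu_1D$. By (4), the relative loss is at most
$$\frac K{2h+1}+\frac{2h(\Delta+1)}D.$$
We may assume $\Delta K\le D$, and take $h=\lceil\sqrt{KD/\Delta}\rceil$. $\blacksquare$

### F. Proof of Theorem 3

We use the following result of Feige [13]. Consider CNF formulas in which each clause contains exactly three distinct variables and each variable occurs in exactly five clauses. For some absolute $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

Take such a formula with $m$ clauses. By taking disjoint copies, we may assume that $m$ exceeds any constant determined by the fixed parameters. A clause shares variables with at most 12 others. We can therefore color the clauses with 13 colors so that clauses of the same color have no common variable.

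*Construction.* Set
$$\tau=\lceil900K\lambda/\varepsilon_0\rceil,\quad d=\lceil D/\tau\rceil,\quad M=15d,\quad I_0=\lceil2\lambda m\rceil,\quad\ell=1+\lceil26\tau/\kappa\rceil.$$
Then $L=\ln M=(1+o(1))\lambda$ and $\ell=O(\lambda)$. There are $T=M\tau$ slots. Group the epochs $d+1,\dots,14d$ into $d$ *periods* of 13 epochs. The instance has four parts.

1. For each color $j$, there is a pool with $I_0$ users, from Lemma 4 with $\eta=1/4$. It is active in the $j$-th epoch of every period. In an inactive epoch, its maximum matching leaves at least $3I_0/(4L)\ge m$ users unmatched.
2. For each variable, there is a *chain* of users $u_0,\dots,u_\ell$ and Wi-Fi networks $v_1,\dots,v_\ell$. Network $v_k$ is always available to $u_{k-1}$ and $u_k$. Users $u_0$ and $u_\ell$ represent the positive and the negative literal.
3. For each clause, there is a Wi-Fi network. It is always available to the users of its three literals and to all users of the pool of its color.
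4. One further user has no Wi-Fi links.

The instance has polynomial size and dwell time $D$.

Let $U$ be the sum, over all slots, of $\mu_1$, the number of chain and clause networks, and the maximum matching sizes of the 13 pools. We can compute $U$ in polynomial time, and $U=O(\lambda mT)=O(\lambda md\tau)$ with an absolute constant. For any profile, $U-W$ is a sum of nonnegative losses: the switching costs, the unused capacity of the cellular, chain, and clause networks, and the shortfall of each pool from its maximum matching size.

*Satisfiable formulas.* The extra user stays on the cellular network. In each chain, we leave free the user of the true literal, and the other $\ell$ users occupy the chain networks from slot 1 onward. These users pay no penalties.

In each epoch, choose a maximum matching in every pool. Match the clause networks of each inactive color to spare users of that pool. If some color is active, match its clause networks to users of true literals, who are distinct by the coloring. The resulting matching has at most $13I_0+m\le30\lambda m$ links. Serving it by Lemma 1 gives
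$$W^*\ge U-30\lambda mKM\ge U-\varepsilon_0md\tau/2.\tag{12}$$

*Formulas far from satisfiable.* Fix a profile and a period. For a chain, let $x^+$ and $x^-$ be the numbers of slots of the period that $u_0$ and $u_\ell$, respectively, spend on clause networks. Define the *chain loss* as the number of unoccupied network-time points of the chain in the period, plus the cost of its users' switches that begin and end within the period.

We claim that the chain loss is at least $\min(x^+,x^-)$. This is clear if some chain network is empty whenever $u_0$ is on a clause network, or if the same holds for $u_\ell$. Otherwise, the chain is fully occupied without $u_0$ in one slot, and fully occupied without $u_\ell$ in another. Each of $u_1,\dots,u_{\ell-1}$ is on different Wi-Fi networks in these two slots. Each therefore spends at least $\delta$ slots off Wi-Fi and pays at least $c$ within the period. The chain has $13\tau\ell$ network-time points and its users have $13\tau(\ell+1)$ slots in total, so its loss is at least
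$$\kappa(\ell-1)-13\tau\ge13\tau\ge\min(x^+,x^-).$$
This proves the claim.

Set each variable to true exactly when $x^+\ge x^-$. At least $\varepsilon_0m$ clauses are violated. Consider the network of a violated clause in one of the $\tau$ slots of the period in which its pool is active. There are three possibilities.

- The network is empty, which is one unit of loss.
- It is occupied by a pool user. The pool has $I_0$ users and a perfect matching, so its shortfall is at least the number of its users on clause networks.
- It is occupied by the user of a false literal. By the claim, the total number of such events is at most the sum of the chain losses.

Each period thus loses at least $\varepsilon_0m\tau$, and different periods are charged for different losses. Hence
$$W^*\le U-\varepsilon_0md\tau.\tag{13}$$

The bounds (12) and (13) differ by $\varepsilon_0md\tau/2=\Omega(U/\lambda)$, with an absolute constant. For a sufficiently small absolute $a>0$, an approximation within $1-a/\lambda$ therefore distinguishes the two cases. $\blacksquare$

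## References

[1] M. H. Cheung, F. Hou, J. Huang, and R. Southwell, "Congestion-aware distributed network selection for integrated cellular and Wi-Fi networks," arXiv:1703.00216, 2017.

[2] A. Gupta, K. Talwar, and U. Wieder, "Changing bases: Multistage optimization for matroids and matchings," arXiv:1404.3768, 2014.

[3] M. Chimani, N. Troost, and T. Wiedera, "Approximating multistage matching problems," arXiv:2002.06887, 2020.

[4] G. B. Mertzios, H. Molter, R. Niedermeier, V. Zamaraev, and P. Zschoche, "Computing maximum matchings in temporal graphs," arXiv:1905.05304, 2019.

[5] M. Gupta and R. Peng, "Fully dynamic $(1+\varepsilon)$-approximate matchings," in *Proc. IEEE FOCS*, 2013.

[6] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, "Chasing positive bodies," arXiv:2304.01889, 2023.

[7] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, "Monotonicity testing over general poset domains," in *Proc. ACM STOC*, 2002.

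[8] A. Goel, M. Kapralov, and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching," in *Proc. ACM-SIAM SODA*, 2012.

[9] J. Forster *et al.*, "Estimating the optimal margins of embeddings in Euclidean half spaces," in *Proc. COLT*, 2001.

[10] L. Pomatto, P. Strack, and O. Tamuz, "Stochastic dominance under independent noise," *Journal of Political Economy*, vol. 128, 2020.

[11] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[12] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemporary Mathematics*, vol. 26, 1984.

[13] U. Feige, "A threshold of $\ln n$ for approximating set cover," *Journal of the ACM*, vol. 45, no. 4, 1998.
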